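# Enforcement of Strong State-Based Opacity by Disabling Transitions: A Complete Algorithm with the SETH-Optimal Exponent $n^2/4$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to make a partially observed nondeterministic automaton, with $n$ states and event set $\Sigma$, opaque by disabling controllable transitions in advance. We treat strong $K$-step, current-state, initial-state and infinite-step opacity. Han, Zhang and Li introduced this problem and gave greedy algorithms for it. We first show on a six-state example that these algorithms can reject a solvable instance. We then give an algorithm that finds a solution whenever one exists, in time $|\Sigma|\,2^{n^2/4+O(n)}$, with no assumption relating controllable and observable events. Next, we compute an inclusion-minimal solution in time $|\Sigma|^2\,2^{n^2+O(n)}$, and a solution of minimum cost, for non-negative costs, in time $|\Sigma|\,2^{O(n^22^n)}$. Finally, we prove lower bounds. Under the Strong Exponential Time Hypothesis (SETH), the constants $1/4$ and $1$ in front of $n^2$ are optimal, even with $O(\log n)$ events. Under the Exponential Time Hypothesis (ETH), a minimum-cost solution cannot be found in time $2^{o(2^n/\sqrt n)}|\Sigma|^{O(1)}$.

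**Keywords** Discrete-event system, strong state-based opacity, enforcement, fine-grained complexity.

## 1 Introduction

A system is opaque if an intruder, who knows its model and sees some of its events, can never be certain that a secret behavior has occurred. The notion arose in the analysis of security protocols [1] and was later formulated for finite automata, with the secret given as a set of states [2]. A system that is not opaque can be corrected by supervisory control [3], by changing what is observed [4], or by inserting fictitious events [5]. A recent overview is [6].

The standard notions may still let the intruder conclude that a secret state was visited at some unknown instant. This led to strong $K$-step opacity [7], strong infinite-step opacity (Inf-SSO) [8], and strong current-state and initial-state opacity (SCSO and SISO) [9]. Together they are called strong state-based opacity (strong SBO).

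Han, Zhang and Li [10] defined a further version of strong $K$-step opacity, which is the one we denote by $K$-SSO. They verified it on an $n$-state system in time $O((|\Sigma_o||\Sigma_{uo}|+|\Sigma|)n^22^n)$, where $\Sigma_o$ and $\Sigma_{uo}$ are the observable and unobservable events. Following work on detectability [11], they then asked for a set of transitions, labeled by controllable events from $\Sigma_c$, whose removal makes the system opaque. Verification is the case $\Sigma_c=\emptyset$.

Their algorithms repeatedly disable the last controllable transition of each run that leaks the secret, in total time
$$O\big((|\Sigma_o||\Sigma_{uo}|+|\Sigma|)\,|\Sigma_c|\,n^42^n\big).\tag{1}$$
Every set they return is a solution, with no guarantee on its size. The algorithms are also stated to be complete, meaning that they answer "No" only on unsolvable instances [10, Theorems 4.5, 4.9 and 4.12]. This is true when $\Sigma_c\subseteq\Sigma_o$, but Example 4.1 below shows that it fails in general.

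We remove this restriction and add optimality guarantees. The contributions, valid for each of $K$-SSO, SCSO, SISO and Inf-SSO, are as follows.

- We give a sound and complete enforcement algorithm (Theorem 4.5). It takes time $O(\kappa|\Sigma|n^22^n)$, where $\kappa\le2^{n^2/4+O(n)}$ is the number of unobservable reachability relations that disabling can produce. If $\Sigma_c\subseteq\Sigma_o$, then $\kappa=1$, and the bound is smaller than (1) by a factor of at least $|\Sigma_c|n^2$.
- We compute a solution that is minimal under inclusion (Theorem 4.6) and a solution of minimum cost (Theorem 4.8).
- We prove the conditional lower bounds in the table (Theorems 5.2 and 5.3). We also show that ETH excludes time $2^{o(n^2/\log n)}$ for systems with eleven events. So under ETH no complete algorithm attains (1).

| Task | Time achieved | Time excluded, for every $\eta\in(0,1)$ |
|---|---|---|
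| some solution | $\lvert\Sigma\rvert\,2^{n^2/4+O(n)}$ | $2^{(1-\eta)n^2/4}\lvert\Sigma\rvert^{O(1)}$, under SETH |
| inclusion-minimal solution | $\lvert\Sigma\rvert^2\,2^{n^2+O(n)}$ | $2^{(1-\eta)n^2}\lvert\Sigma\rvert^{O(1)}$, under SETH |
| minimum-cost solution | $\lvert\Sigma\rvert\,2^{O(n^22^n)}$ | $2^{o(2^n/\sqrt n)}\lvert\Sigma\rvert^{O(1)}$, under ETH |

**Remark 1.** Besides [10], two earlier works are close to ours. Bonakdarpour and Finkbeiner [12] remove controllable transitions from a plant to satisfy a HyperLTL formula, and prove PSPACE-completeness for one quantifier alternation. A classification of that kind does not determine the exponents above. Balun, Masopust and Osička [13] show that SETH excludes time $O^*(2^{n/(2+\eta)})$ for *verifying* the standard notions of opacity. We know of no earlier bounds of the orders in the table for this enforcement problem.

Section 2 fixes the notation. Section 3 puts the verification criteria into the form we need. Section 4 gives the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

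## 2 Preliminaries

A *system* is a nondeterministic finite automaton $G=(X,\Sigma,\delta,X_0)$ with $n=|X|$ states, not necessarily all reachable. The events are partitioned in two independent ways:
$$\Sigma=\Sigma_o\cup\Sigma_{uo}=\Sigma_c\cup\Sigma_{uc}.$$
The projection $P:\Sigma^*\to\Sigma_o^*$ erases unobservable events, and $\epsilon$ is the empty word. A set $X_S\subseteq X$ of secret states is given, and $X_{NS}=X\setminus X_S$.

A *run* is a path in $G$, possibly of length zero. It is *initial* if it starts in $X_0$, and *non-secret* if all its states lie in $X_{NS}$. It *produces* the projection of its label. An *observation* of $G$ is a word produced by an initial run.

**Definition 1** ([10, Definitions 3 and 5]).

1. $G$ is *$K$-SSO* if for every initial run $x_0\xrightarrow{s_1}x_1\xrightarrow{s_2}x_2$ with $x_1\in X_S$ and $|P(s_2)|\le K$, there is an initial run $x_0'\xrightarrow{s_1'}x_1'\xrightarrow{s_2'}x_2'$ such that $P(s_1')=P(s_1)$, $P(s_2')=P(s_2)$, and its part $x_1'\xrightarrow{s_2'}x_2'$ is non-secret.
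2. $G$ is *SCSO* (resp. *SISO*, *Inf-SSO*) if every word produced by an initial run that ends in (resp. starts in, visits) $X_S$ is also produced by a non-secret initial run.

From now on, "opaque" refers to any one of these four notions, fixed in advance. We call an observation *exposed* if every initial run producing it starts and ends in $X_S$.

**Lemma 2.1.** *A system is Inf-SSO if and only if each of its observations is produced by a non-secret initial run. In that case it has all four properties, for every $K$. A system with an exposed observation has none of them, for any $K$.*

*Proof.* An initial run that does not visit $X_S$ is itself non-secret, which gives the equivalence. A non-secret initial run with the right observation meets every requirement of Definition 1; for $K$-SSO, split it at a point where $P(s_1)$ has been observed. An initial run producing an exposed observation violates all four requirements; for $K$-SSO, take $s_2=\epsilon$. ∎

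For a relation $T$ on $X$, let $T^*$ be its reflexive and transitive closure. For $q\subseteq X$, put $qT=\{y:(x,y)\in T\text{ for some }x\in q\}$. Running times refer to a random-access machine on which operations on costs and on words of $O(n+\log|\Sigma|)$ bits take unit time.

We use ETH and SETH [14] through the following consequences of the sparsification lemma [15].

- Under SETH, for every $\eta>0$ there are $k$ and $c$ such that satisfiability of $k$-CNF formulas with $N$ variables and at most $cN$ clauses cannot be decided in time $O(2^{(1-\eta)N})$.
- Under ETH, there is a $c$ such that satisfiability of 3-CNF formulas with $N$ variables and at most $cN$ clauses cannot be decided in time $2^{o(N)}$. Nor can the minimum size of a vertex cover of an $N$-vertex graph be computed in time $2^{o(N)}$.

## 3 Verification of strong SBO

### 3.1 The leak graph

The following graph combines the concurrent compositions of [9] and [10], with unobservable moves eliminated.

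Let $U$ be the set of pairs of states joined by an unobservable transition. For $\sigma\in\Sigma_o$, let $T_\sigma$ be the set of pairs joined by a $\sigma$-transition. Put $R=U^*$ and $\tilde R=(U\cap(X_{NS}\times X_{NS}))^*$. For $q\subseteq X$ and $S\subseteq X_{NS}$, define
$$\Delta_\sigma(q)=qT_\sigma R,\qquad \tilde\Delta_\sigma(S)=(ST_\sigma\cap X_{NS})\tilde R,$$
and extend both maps to words. Let $S_0=(X_0\cap X_{NS})\tilde R$.

**Definition 2.** The *leak graph* has the vertex set $V=\{\iota\}\cup2^X\cup(X\times2^{X_{NS}})$. For $\sigma\in\Sigma_o$, its *$\sigma$-arcs* are
$$q\to\Delta_\sigma(q)\qquad\text{and}\qquad(x,S)\to(y,\tilde\Delta_\sigma(S))\ \text{ for }y\in\Delta_\sigma(\{x\}).$$
Its *base arcs* depend on the notion:

- for $K$-SSO, $\iota\to X_0R$, and $q\to(x,q\cap X_{NS})$ for $x\in(q\cap X_S)R$;
- for SCSO and Inf-SSO, $\iota\to(x,S_0)$ for $x\in X_0R$;
- for SISO, $\iota\to(x,S_0)$ for $x\in(X_0\cap X_S)R$.

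The *targets* are the pairs $(x,\emptyset)$, where for SCSO we also require $x\in X_S$. For $K$-SSO, arcs between pairs have length $1$, all other arcs have length $0$, and $K'=\min\{K,n2^n\}$. For the other notions, all arcs have length $0$ and $K'=0$.

### 3.2 A criterion that separates the events

The equivalence of (i) and (ii) below restates [10, Theorem 3.1] and the criteria of [9]. Form (iii) will let us treat the observable events one at a time.

**Proposition 3.1.** *The following are equivalent, and can be decided in time $O(|\Sigma|n^22^n)$.*

*(i) $G$ is opaque.*

*(ii) Every path from $\iota$ to a target has length greater than $K'$.*

*(iii) There is a map $\pi:V\to\{0,\dots,K'+1\}$, equal to $0$ at $\iota$ and to $K'+1$ at all targets, such that*
$$\pi(z')\le\pi(z)+\operatorname{length}(z\to z')\quad\text{for every arc }z\to z'.\tag{2}$$

*Proof.* Suppose $qR=q$ and $S\tilde R=S$. By induction on the word $\omega$, the set $\Delta_\omega(q)$ consists of the last states of the runs from $q$ that produce $\omega$. Likewise, $\tilde\Delta_\omega(S)$ consists of the last states of the non-secret runs from $S$ that produce $\omega$. Since $\Delta_\sigma$ distributes over unions, the pairs reached along $\omega$ from $q\times\{S\}$ form the set $\Delta_\omega(q)\times\{\tilde\Delta_\omega(S)\}$. This gives (i)⇔(ii) for SCSO and SISO, and by Lemma 2.1 for Inf-SSO.

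For $K$-SSO, a path from $\iota$ to a pair first follows a word $\omega_1$ to $q=\Delta_{\omega_1}(X_0R)$. It then enters $(q\cap X_S)R\times\{q\cap X_{NS}\}$ and follows a word $\omega_2$. Its length is $|\omega_2|$, and $q\cap X_{NS}$ is closed under $\tilde R$. So such a path can end in a target exactly when some initial run with $P(s_1)=\omega_1$, $x_1\in X_S$ and $P(s_2)=\omega_2$ has no matching run in the sense of Definition 1. A shortest path need not repeat a pair, so its length is less than $n2^n$. Hence $K$ may be replaced by $K'$.

If (ii) holds, let $\pi(z)$ be the minimum of $K'+1$ and the distance from $\iota$ to $z$. This gives (iii). Conversely, summing (2) along a path gives (ii).

For each $\sigma$, the $\sigma$-arcs can be listed in time $O(n^22^n)$. Breadth-first search with lengths $0$ and $1$ then decides (ii) in linear time. ∎

## 4 Enforcement of strong SBO

### 4.1 Problem formulation

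Let $\mathcal T$ be the set of transitions of $G$. Let $\mathcal T_c$ and $\mathcal T_{uc}$ consist of those labeled in $\Sigma_c$ and $\Sigma_{uc}$, respectively. A *subsystem* has the states, initial states and secret states of $G$, and a transition set $H$ with $\mathcal T_{uc}\subseteq H\subseteq\mathcal T$. We identify it with $H$. A set $\mathcal E\subseteq\mathcal T_c$ is a *solution* if the subsystem $G_{\setminus\mathcal E}=\mathcal T\setminus\mathcal E$ is opaque.

In each problem below, the answer must be "No" if there is no solution.

**Problem 1** ([10]). Compute a solution.

**Problem 2.** Compute a solution of which no proper subset is a solution.

**Problem 3.** Given non-negative integer costs on $\mathcal T_c$, compute a solution of minimum total cost.

Opacity is not monotone in $\mathcal E$, because one transition can lie on a leaking run and also conceal another run.

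**Example 4.1.** Let $X=\{0,\dots,5\}$, $X_0=\{0,1,2\}$, $X_S=\{0,5\}$, $\Sigma_o=\{a,b,c\}$, $\Sigma_{uo}=\{u\}$ and $\Sigma_c=\{c,u\}$. The transitions are
$$0\xrightarrow{a}5,\quad0\xrightarrow{c}1,\quad1\xrightarrow{u}3,\quad3\xrightarrow{a}4,\quad3\xrightarrow{b}5,\quad2\xrightarrow{b}4,\quad2\xrightarrow{c}4,\quad4\xrightarrow{a}4 .$$
Non-secret initial runs produce the words in $a^*\cup ba^*\cup ca^*$. The only other observation is $cb$, and its only initial run is
$$0\xrightarrow{c}1\xrightarrow{u}3\xrightarrow{b}5.$$
For every notion and every $K$, this is the unique run violating Definition 1. By Lemma 2.1, $\{0\xrightarrow{c}1\}$ is a solution.

Algorithms 2 and 3 of [10], and their variants for SISO and Inf-SSO, disable the last controllable transition of this run, which is $1\xrightarrow{u}3$. The observation $a$ then becomes exposed. Its run $0\xrightarrow{a}5$ is uncontrollable, so these algorithms answer "No".

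**Remark 2.** This failure needs an unobservable controllable event. The algorithms of [10] answer "No" only when a run of uncontrollable transitions violates Definition 1 in some subsystem. If $\Sigma_c\subseteq\Sigma_o$, all runs producing the same word use only uncontrollable transitions. The violation is then present in every subsystem.

### 4.2 Computing a solution

Two lemmas reduce the search space. An analogue of the first, for non-interference, appears in [16].

**Lemma 4.2.** *An opaque system remains opaque when all transitions labeled by one observable event $\sigma$ are removed.*

*Proof.* Definition 1 compares a run only with runs producing the same word. A word containing $\sigma$ is no longer produced, and every other word keeps all its runs. ∎

Let $R_0$ be the relation of reachability by transitions that are both unobservable and uncontrollable. Let $Z$ be the set of pairs outside $R_0$ that are joined by an unobservable transition of $G$. For $F\subseteq Z$, put
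$$\operatorname{cl}(F)=Z\cap(R_0\cup F)^*.$$
This is a closure operator. We call $F$ *closed* if $\operatorname{cl}(F)=F$, and write $\kappa$ for the number of closed sets.

Let $\mathcal U_F$ be the set of unobservable transitions of $G$ whose pair of end states lies in $R_0\cup F$, and put
$$G[F]=\mathcal T_{uc}\cup\mathcal U_F .$$
For a subsystem $H$, let $R_H$ be its unobservable reachability relation, and put $F_H=Z\cap R_H$.

The leak graph depends on two reachability relations, $R$ and $\tilde R$. The next lemma shows that only the first has to be chosen.

**Lemma 4.3.** *For every subsystem $H$, the set $F_H$ is closed, and $\mathcal U_{F_H}$ contains all unobservable transitions of $H$. If $H$ is opaque, then so are $H\cup\mathcal U_{F_H}$ and $G[F_H]$.*

*Proof.* We have $(R_0\cup F_H)^*\subseteq R_H$, so $F_H$ is closed. The pair of an unobservable transition of $H$ lies in $(R_0\cup Z)\cap R_H=R_0\cup F_H$. This proves the first sentence.

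Let $H$ be opaque, and let $\rho$ be an initial run of $H'=H\cup\mathcal U_{F_H}$. Every transition of $H'\setminus H$ has its pair in $R_H$. We can therefore replace each such transition of $\rho$ by an unobservable run of $H$ with the same ends.

The resulting run $\rho'$ of $H$ has the same first state, last state and observation as $\rho$. It also visits every state of $\rho$ after the same observed prefix as $\rho$ does. Hence any matching run that Definition 1 requires for $\rho$ is also required for $\rho'$. Such a run exists in $H$, and therefore in $H'$. Thus $H'$ is opaque.

Finally, $G[F_H]$ is obtained from $H'$ by removing all transitions labeled in $\Sigma_c\cap\Sigma_o$. It is opaque by Lemma 4.2. ∎

**Lemma 4.4.** *We have $\kappa\le\min\{2^{|Z|},\,2^{n^2/4+O(n)}\}$. The closed sets can be listed in time $O(\kappa n^5)$.*

*Proof.* The bound $2^{|Z|}$ is clear. A closed set $F$ is determined by the preorder $(R_0\cup F)^*$, so it remains to count the preorders on $X$.

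Kleitman and Rothschild [17] proved that there are $2^{p^2/4+O(p)}$ partial orders on $p$ labeled points. A preorder with $n-j$ equivalence classes is specified by a set of class representatives, the representative of each of the other $j$ points, and a partial order on the representatives. The number of preorders is therefore at most
$$\sum_{j=0}^{n-1}\binom nj\,n^j\,2^{(n-j)^2/4+O(n)}.$$
We have $(n-j)^2\le n^2-nj$, and $n\le2^{n/4}$ for $n\ge16$. So the sum is at most $2^{n^2/4+O(n)}$.

For the listing we use standard backtracking. Decide the elements of $Z$ in a fixed order. If $I$ has been accepted and $J$ rejected, continue only if $\operatorname{cl}(I)\cap J=\emptyset$. The surviving leaves are exactly the closed sets, and every surviving node leads to the leaf $\operatorname{cl}(I)$. Each closed set thus accounts for $O(n^2)$ closure computations, each taking time $O(n^3)$. ∎

> **Algorithm 1** (Problem 1)
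> 1. For each closed $F\subseteq Z$, test by Proposition 3.1 whether $G[F]$ is opaque.
> 2. If every test fails, return "No".
> 3. Choose a set $F$ of largest cardinality among those that pass, and return $\mathcal T\setminus G[F]$.

**Theorem 4.5.** *For each of the four notions, every $K$, and arbitrary $\Sigma_o$ and $\Sigma_c$, Algorithm 1 solves Problem 1 in time $O(\kappa|\Sigma|n^22^n)$. This is at most $|\Sigma|\,2^{n^2/4+O(n)}$.*

*Proof.* A returned set is a solution by step 1. If some subsystem $H$ is opaque, then by Lemma 4.3 the closed set $F_H$ passes the test. So "No" is returned only when there is no solution. The time bound follows from Proposition 3.1 and Lemma 4.4. ∎

**Remark 3.** If $\Sigma_c\subseteq\Sigma_o$, then $Z=\emptyset$ and a single verification suffices. More generally, the time is $|\Sigma|2^{O(n)}$ whenever $|Z|=O(n)$.

### 4.3 Computing a minimal solution

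Algorithm 1 disables every controllable observable transition. We now restore these transitions event by event. Write $\Sigma_c\cap\Sigma_o=\{\sigma_1,\dots,\sigma_m\}$.

> **Algorithm 2** (Problem 2)
> 1. Run Algorithm 1. Return "No" if it does. Otherwise put $H_0=G[F]$ for the chosen $F$.
> 2. For $i=1,\dots,m$, find by exhaustive search a largest set $B_i$ of $\sigma_i$-transitions of $G$ such that $H_i=H_{i-1}\cup B_i$ is opaque.
> 3. Return $\mathcal T\setminus H_m$.

**Theorem 4.6.** *For each of the four notions, Algorithm 2 solves Problem 2 in time $|\Sigma|^2\,2^{n^2+O(n)}$.*

*Proof.* The empty set is always a candidate in step 2, so every $H_i$ is defined and opaque. Let $H\supseteq H_m$ be an opaque subsystem. We must show that $H=H_m$.

Let $H^{(i)}$ be $H$ without the transitions labeled $\sigma_{i+1},\dots,\sigma_m$. It contains $H_i$, and it is opaque by Lemma 4.2. We prove $H^{(i)}=H_i$ by induction on $i$.

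By Lemma 4.3,
$$G[F]\subseteq H^{(0)}\subseteq G[F_H],$$
and $F_H$ passes the test of Algorithm 1. Every pair in $Z$ carries a controllable unobservable transition, so $F\subseteq F_H$. The choice of $F$ forces $F=F_H$, and hence $H^{(0)}=H_0$.

If $H^{(i-1)}=H_{i-1}$, then $H^{(i)}=H_{i-1}\cup B$ for a set $B\supseteq B_i$ of $\sigma_i$-transitions. The choice of $B_i$ forces $B=B_i$. Taking $i=m$ gives $H=H_m$.

The algorithm performs at most $\kappa+m2^{n^2}$ verifications, which gives the time bound. ∎

**Example 4.7.** In Example 4.1 we have $Z=\{(1,3)\}$. The observation $a$ is exposed in $G[\emptyset]$, while $G[Z]$ is Inf-SSO. So Algorithm 1 returns both $c$-transitions. Algorithm 2 restores $2\xrightarrow{c}4$ and returns $\{0\xrightarrow{c}1\}$.

### 4.4 Computing a minimum-cost solution

Trying all subsets of $\mathcal T_c$ can take $2^{|\Sigma|n^2}$ verifications. To remove $|\Sigma|$ from the exponent, we enumerate the certificate $\pi$ of Proposition 3.1 instead.

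> **Algorithm 3** (Problem 3)
> 1. Perform steps 2–4 for each closed $F$ and each $\pi:V\to\{0,\dots,K'+1\}$ that equals $0$ at $\iota$ and $K'+1$ at all targets.
> 2. Take $\mathcal U_F$ as the set of unobservable transitions. Discard $(F,\pi)$ if a base arc violates (2).
> 3. For each $\sigma\in\Sigma_o$, consider all sets of $\sigma$-transitions of $G$ if $\sigma\in\Sigma_c$, and only the full set otherwise. Among those whose $\sigma$-arcs satisfy (2), choose a set $B_\sigma$ minimizing the cost of the omitted $\sigma$-transitions. Discard $(F,\pi)$ if there is none.
> 4. Record the subsystem $\mathcal U_F\cup\bigcup_\sigma B_\sigma$.
> 5. Return the cheapest complement of a recorded subsystem, or "No" if none was recorded.

**Theorem 4.8.** *For each of the four notions, Algorithm 3 solves Problem 3 in time $|\Sigma|\,2^{O(n^22^n)}$.*

*Proof.* The set $V$, the targets and $K'$ are the same for all subsystems. The base arcs depend only on the unobservable transitions. The $\sigma$-arcs depend only on these and on the $\sigma$-transitions. Hence every recorded subsystem satisfies Proposition 3.1(iii) and is opaque.

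Let $\mathcal T\setminus H$ be a minimum-cost solution. Costs are non-negative, so by Lemma 4.3 we may assume that the unobservable transitions of $H$ form the set $\mathcal U_F$ for a closed $F$. Let $\pi$ be a certificate for $H$. When $(F,\pi)$ is processed, the $\sigma$-transitions of $H$ are a valid choice in step 3 for every $\sigma$. So a subsystem is recorded whose complement costs no more than $\mathcal T\setminus H$.

We have $|V|=O(n2^n)$ and $K'\le n2^n$. There are therefore at most $\kappa(K'+2)^{|V|}=2^{O(n^22^n)}$ pairs $(F,\pi)$. Each is processed in time $|\Sigma|2^{O(n^2)}$. ∎

## 5 Lower bounds for the enforcement of strong SBO

### 5.1 The system associated with a formula

Let $\varphi$ be a CNF formula with $N\ge2$ variables and $M\ge1$ clauses. Repeating literals if necessary, assume that each clause has exactly $k$ literals. Put $h=\lceil\sqrt N\rceil$ and $g=\lceil\log_2h\rceil$, and name the variables by distinct pairs $(i,j)\in\{0,\dots,h-1\}^2$.

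Each variable will be a controllable transition in an $h\times h$ array. Each clause will be a word that is exposed exactly when the clause is false. All other words are concealed by guessing an error in them, as in the classical reductions to NFA universality [18]. The main point is to do this with few states beyond those of the array.

**Events.** The only controllable event is $v$. We build two versions of the system. In the *hidden version*, $v$ is the only unobservable event. In the *visible version*, all events are observable.

Let $\Gamma$ consist of the eight letters $0,1,\bar0,\bar1,\mathtt p,\bar{\mathtt p},\mathtt n,\bar{\mathtt n}$, together with $v$ in the visible version. There are also an end marker $\#$ and a set $\Lambda$ of $\ell\ge1$ further letters. The visible version has two more letters, $\triangleright$ and $\triangleleft$. So there are $\ell+10$ events in the hidden version and $\ell+12$ in the visible one.

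**Words.** If $i_{g-1}\cdots i_0$ and $j_{g-1}\cdots j_0$ are the binary expansions of $i$ and $j$, put
$$\langle i,j\rangle=P(i_{g-1}\cdots i_0\;v\;\bar j_0\cdots\bar j_{g-1}).$$
The positive literal on $(i,j)$ is written $\mathtt p\langle i,j\rangle\bar{\mathtt p}$, and the negative one $\mathtt n\langle i,j\rangle\bar{\mathtt n}$. Concatenating the literals of a clause $C$ gives a word $\langle C\rangle\in\Gamma^L$, where $L=O(k\log N)$ is the same for all clauses.

Let $\alpha$ and $\beta$ be the least positive integers with
$$2^\alpha\ge\sqrt{ML/\ell},\qquad2^\beta\ge\sqrt{M/(L\ell)}.$$
An *address* is a word in $\{0,1\}^\alpha\Lambda\{0,1\}^\beta$. There are at least $M$ addresses, so we can fix a map $\mu\mapsto C(\mu)$ from the addresses onto the clauses.

A word is *formatted* if it is an address followed by a word of $\Gamma^L$. In the visible version, the word $\triangleright v\triangleleft$ is also formatted.

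**Definition 3.** The system $G_\varphi$ consists of the following parts.

1. *Control states* $s,t,d,w,r,f$. The states $r$ and $f$ have loops on all of $\Gamma\cup\Lambda$. The state $w$ has loops on $(\Gamma\cup\Lambda)\setminus\{\mathtt n\}$. In addition,
$$s\xrightarrow{0}w,\qquad s\xrightarrow{1}w,\qquad w\xrightarrow{\#}t,\qquad f\xrightarrow{\#}d.$$

2. *The format checker.* This is a complete deterministic automaton $D$ over $\Sigma_o\setminus\{\#\}$ that recognizes the formatted words. It needs $\alpha+\beta+L+O(1)$ states. Each of its rejecting states gets a $\#$-transition to $d$.

3. *The array.* Its states are $a_0,\dots,a_{h-1}$ and $b_0,\dots,b_{h-1}$. They are all distinct in the hidden version, while $a_i=b_i$ in the visible version. For each variable $(i,j)$ there is a transition $a_i\xrightarrow{v}b_j$. For each bit $c$ and each $i$ with $2i+c<h$,
$$a_i\xrightarrow{c}a_{2i+c},\qquad b_{2i+c}\xrightarrow{\bar c}b_i .$$
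The array is entered and left by
$$w\xrightarrow{\mathtt n}a_0,\qquad b_0\xrightarrow{\bar{\mathtt n}}w,\qquad r\xrightarrow{\mathtt p}a_0,\qquad b_0\xrightarrow{\bar{\mathtt p}}f .$$

4. *The table.* Its states are the bit strings $\xi$ of length at most $\alpha$, and the triples $(\gamma,e,\sigma)$, where $\gamma$ is a bit string of length at most $\beta$, $0\le e<L$ and $\sigma\in\Gamma$. The empty string is its *root*. Its transitions are:
   - $\xi\xrightarrow{c}\xi c$ for $|\xi|<\alpha$ and each bit $c$;
   - $\xi\xrightarrow{\lambda}(\gamma,e,\sigma)$ whenever $\xi\lambda\gamma$ is an address with $\lambda\in\Lambda$, and $\sigma$ is letter number $e+1$ of $\langle C(\xi\lambda\gamma)\rangle$;
   - $(c\gamma,e,\sigma)\xrightarrow{c}(\gamma,e,\sigma)$ for each bit $c$;
   - $(\epsilon,e,\sigma)\xrightarrow{\sigma'}(\epsilon,e-1,\sigma)$ for $e\ge1$ and $\sigma'\in\Gamma$;
   - $(\epsilon,0,\sigma)\xrightarrow{\sigma'}f$ for $\sigma'\in\Gamma\setminus\{\sigma\}$.

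5. *The probe* (visible version only). Let $Y$ consist of $w,r,f$ and the states of the array and the table. Add
$$s\xrightarrow{\triangleright}y\ \text{ and }\ y\xrightarrow{\triangleleft}w\quad\text{for all }y\in Y,\qquad r\xrightarrow{\triangleright}w,\qquad w\xrightarrow{\triangleleft}f .$$

The initial states are $s$, $r$, the root of the table and the initial state of $D$. The secret states are $s$ and $t$.

The system can be built in time polynomial in $|\varphi|$ and $\ell$. The table has $O(2^\alpha+2^\beta L)$ states. Hence
$$\sqrt N\le n\le\theta\sqrt N+O\big(\sqrt{ML/\ell}+L\big),\tag{3}$$
where $\theta=2$ in the hidden version, $\theta=1$ in the visible version, and the implied constant is absolute.

For an assignment $\tau$, let $\mathcal E_\tau$ consist of the transitions $a_i\xrightarrow{v}b_j$ of the false variables. For a set $\mathcal E$ of $v$-transitions, let $\tau_{\mathcal E}$ make a variable true exactly when its transition is not in $\mathcal E$. We call the loop $w\xrightarrow{v}w$ the *guard*. It exists only in the visible version.

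**Lemma 5.1.** *Let $G=G_\varphi$, and let $\mathcal E$ be a set of $v$-transitions.*

*(i) If $\tau$ satisfies $\varphi$, then $G_{\setminus\mathcal E_\tau}$ is Inf-SSO.*

*(ii) If $\tau_{\mathcal E}$ falsifies $\varphi$ and $\mathcal E$ does not contain the guard, then $G_{\setminus\mathcal E}$ has an exposed observation.*

*(iii) In the visible version, if $\mathcal E$ contains the guard but not all $v$-transitions between states of $Y$, then $G_{\setminus\mathcal E}$ has an exposed observation.*

*Proof.* We first establish three facts about $G_{\setminus\mathcal E_\tau}$ for an arbitrary assignment $\tau$. Let $\mu$ be an address and $C=C(\mu)$.

**(A)** *A run from $a_0$ producing $\langle i,j\rangle$ exists if and only if the variable $(i,j)$ is true. Such a run stays in the array and ends in $b_0$.*

The unbarred bits lead from $a_0$ to $a_i$. The run then takes one $v$-transition to some $b_{j'}$. In the hidden version this position of $v$ is forced, because $a$-states read no barred bits, and $b$-states read neither unbarred bits nor $v$. The barred bits can be read from $b_{j'}$ exactly when they are the $g$ lowest bits of $j'$. Since $j,j'<2^g$, this means $j'=j$. They then lead to $b_0$.

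**(B)** *Every run from $s$ producing $\mu\langle C\rangle$ ends in $w$, and one exists if and only if all negative literals of $C$ are false. Every run from $r$ producing $\mu\langle C\rangle$ is non-secret and ends in $r$ or $f$, and one ends in $f$ if and only if some positive literal of $C$ is true.*

After $\mu$, a run from $s$ is in $w$. It loops there while a positive literal is read. On a negative literal it must enter the array. By (A) it survives exactly when the variable is true, and it then returns to $w$.

A run from $r$ can leave $r$ only on the first letter of a positive literal. By (A) it then survives exactly when the variable is true. In that case it moves to $f$ and stays there.

**(C)** *For $\zeta\in\Gamma^L$, a run from the root producing $\mu\zeta$ exists if and only if $\zeta\ne\langle C\rangle$. Such a run is non-secret and ends in $f$.*

After $\mu$, the possible states are the triples $(\epsilon,e,\sigma)$ with $0\le e<L$ in which $\sigma$ is letter $e+1$ of $\langle C\rangle$. From such a triple the run skips $e$ letters. It then moves to $f$ if letter $e+1$ of $\zeta$ differs from $\sigma$, and is blocked otherwise.

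Note also that $\#$ is enabled only in $w$, in $f$ and in the rejecting states of $D$, and that no event can follow it.

*Proof of (i).* By Lemma 2.1, we need a non-secret initial run for each observation. The checker $D$ provides one for every word without $\#$, and for every $\omega\#$ with $\omega$ not formatted. Fact (C) provides one for $\mu\zeta\#$ when $\zeta\ne\langle C(\mu)\rangle$. In the visible version, the run
$$r\xrightarrow{\triangleright}w\xrightarrow{v}w\xrightarrow{\triangleleft}f\xrightarrow{\#}d$$
handles $\triangleright v\triangleleft\#$.

There remain the words $\mu\langle C\rangle\#$ with $C=C(\mu)$. If a positive literal of $C$ is true, (B) provides the run. Otherwise a negative literal of $C$ is true. By (B) and (C), the initial runs producing $\mu\langle C\rangle$ then end only in $r$ or in an accepting state of $D$. So $\mu\langle C\rangle\#$ is not an observation.

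*Proof of (ii).* Put $\tau=\tau_{\mathcal E}$, and choose $\mu$ such that $C=C(\mu)$ is false under $\tau$. By (B) and (C), the word $\mu\langle C\rangle\#$ is an observation of $G_{\setminus\mathcal E_\tau}$, and all its initial runs lead from $s$ to $t$. The only $v$-transitions on these runs are the guard and transitions of true variables. So the runs survive in $G_{\setminus\mathcal E}$. Since $\mathcal E\supseteq\mathcal E_\tau$, no new runs appear, and the word is exposed.

*Proof of (iii).* Let $y\xrightarrow{v}y'$ be a transition outside $\mathcal E$ with $y,y'\in Y$. The run
$$s\xrightarrow{\triangleright}y\xrightarrow{v}y'\xrightarrow{\triangleleft}w\xrightarrow{\#}t$$
produces $\triangleright v\triangleleft\#$. We show that this word is exposed.

The guard is the only $v$-transition that enters or leaves $w$, and it is disabled. So the run from $r$ is blocked after $\triangleright$. The root cannot read $\triangleright$, and $D$ cannot read $\#$ after a formatted word. Hence every initial run producing the word starts in $s$.

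To end in $d$, such a run would have to be in $f$ after $\triangleleft$, and hence in $w$ after $v$. This needs the guard. So every such run ends in $t$. ∎

### 5.2 Lower bounds for Problems 1 and 2

**Theorem 5.2.** *Fix one of the four notions, any $K\ge0$ in the case of $K$-SSO, and $\eta\in(0,1)$. The following hold for systems with two secret states and one controllable event.*

*(i) Under SETH, there is a constant $A$ such that the existence of a solution cannot be decided in time $O(2^{(1-\eta)n^2/4})$ for systems with at most $A\log_2n$ events.*

*(ii) Under SETH, there is a constant $A$ such that Problem 2 cannot be solved in time $O(2^{(1-\eta)n^2})$ for systems with at most $A\log_2n$ events, all of them observable.*

*(iii) For systems with eleven events, the existence of a solution cannot be decided in time $2^{o(n^2/\log n)}$ under ETH, nor in time $\kappa^{1-\eta}2^{O(n)}$ under SETH.*

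*Proof.* By Lemma 2.1 and Lemma 5.1(i) and (ii), the hidden version has a solution if and only if $\varphi$ is satisfiable.

For the visible version, suppose that $\tau$ satisfies $\varphi$. Then $\mathcal E_\tau$ is a solution. Let $\mathcal E$ be any inclusion-minimal solution. If $\mathcal E$ contained the guard, then by Lemma 5.1(iii) it would contain all $v$-transitions between states of $Y$. It would then properly contain $\mathcal E_\tau$, contrary to minimality. So $\mathcal E$ does not contain the guard, and $\tau_{\mathcal E}$ satisfies $\varphi$ by Lemma 5.1(ii). Consequently, $\varphi$ is satisfiable if and only if an algorithm for Problem 2 returns a set $\mathcal E$ for which $\tau_{\mathcal E}$ satisfies $\varphi$.

For (i) and (ii), take the constants $k$ and $c$ that SETH provides for $\eta/2$, and let $M\le cN$. Choose $\ell=\lceil A'\log_2N\rceil$. By (3),
$$n\le\Big(\theta+O\big(\sqrt{ck/A'}\big)\Big)\sqrt N+O(k\log N).$$
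For a sufficiently large constant $A'$ and all large $N$, this gives
$$(1-\eta)\,n^2/\theta^2\le(1-\eta/2)\,N .$$
Since $n\ge\sqrt N$, there are at most $A\log_2n$ events, with $A=2A'+13$. An algorithm as in (i), where $\theta=2$, or as in (ii), where $\theta=1$, would therefore decide satisfiability in time $O(2^{(1-\eta/2)N})$. This contradicts SETH.

For (iii), use the hidden version with $\ell=1$. For fixed $k$ and $M=O(N)$, (3) gives $\sqrt N\le n=O(\sqrt{N\log N})$. Hence $n^2/\log n=O(N)$, which proves the first claim. Also $\kappa\le2^{|Z|}=2^N$ and $2^{O(n)}=2^{o(N)}$, which proves the second. ∎

### 5.3 A lower bound for Problem 3

The last reduction uses two known devices. One is a secret state with loops on all events, which links opacity to universality [4, 13]. The other is to name objects by pairwise incomparable subsets of a set of logarithmic size, as in the doubly exponential lower bounds of [19].

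**Theorem 5.3.** *Fix one of the four notions, and any $K\ge0$ in the case of $K$-SSO. Under ETH, Problem 3 cannot be solved in time $2^{o(2^n/\sqrt n)}|\Sigma|^{O(1)}$. This holds even with unit costs, one secret state and all events observable.*

*Proof.* Take a graph with vertices $1,\dots,N$, where $N\ge2$. Let $h$ be least with $\binom h{\lfloor h/2\rfloor}\ge N$. Choose distinct subsets $W_1,\dots,W_N$ of size $\lfloor h/2\rfloor$ of an $h$-element set $W$. No $W_i$ contains another.

There is a controllable *vertex event* $e_i$ for each vertex $i$, and an uncontrollable *edge event* $e_{ij}$ for each edge $\{i,j\}$ with $i<j$. The state set is $W\cup\{s,f,p_0,p_1,p_2\}$. The initial states are $s$ and $p_0$, and only $s$ is secret. The transitions are as follows.

- The states $s$ and $f$ have loops on all events.
- On $e_i$, the state $p_0$ moves to every state of $\{p_1\}\cup W_i$.
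- On $e_{ij}$, the state $p_1$ moves to every state of $\{p_2\}\cup W_j$.
- On $e_i$ and on $e_{ij}$, every state of $W\setminus W_i$ moves to $f$.
- The states $p_0$ and $p_2$ move to $f$ on every edge event, and $p_1$ moves to $f$ on every vertex event.

We follow the set of states reached from $p_0$. If the first letter is an edge event, $f$ is reached. If it is $e_i$, the set becomes $\{p_1\}\cup W_i$. By incomparability, the second letter then reaches $f$ unless it is an edge event $e_{ij}$ with this $i$, in which case the set becomes $\{p_2\}\cup W_j$. The third letter reaches $f$ unless it is $e_j$, in which case the set becomes empty.

So the non-secret initial runs produce exactly the words that have no prefix of the form $e_ie_{ij}e_j$.

If we disable the loops $s\xrightarrow{e_i}s$ for all $i$ in a vertex cover, no observation has such a prefix. The subsystem is then Inf-SSO. Conversely, if a subsystem keeps the loops $s\xrightarrow{e_i}s$ and $s\xrightarrow{e_j}s$ for some edge $\{i,j\}$ with $i<j$, then $e_ie_{ij}e_j$ is exposed. By Lemma 2.1, the minimum size of a solution equals the minimum size of a vertex cover.

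Finally, $n=h+5$, and the minimality of $h$ gives $2^n/\sqrt n=O(N)$. Since $|\Sigma|\le N^2$, the excluded running time would solve vertex cover in time $2^{o(N)}$. ∎

**Remark 4.** The proofs in this section use only that Inf-SSO implies the property and that an exposed observation violates it. Theorems 5.2 and 5.3 therefore also hold for standard current-state, initial-state, $K$-step and infinite-step opacity.

## 6 Concluding remarks

For all four notions of strong SBO, the existence of an enforcing set of transitions can be decided by searching over the preorders of unobservable reachability. This gives a complete algorithm whose exponent $n^2/4$ is optimal under SETH. Asking for an inclusion-minimal set raises the SETH-optimal exponent to $n^2$. For minimum cost, the dependence on $n$ is doubly exponential under ETH if the dependence on $|\Sigma|$ is to be polynomial.

Two gaps remain. For a fixed alphabet, our lower bound on the exponent for Problem 1 has order $n^2/\log n$, against an upper bound of order $n^2$. For Problem 3, the exponents $2^n/\sqrt n$ and $n^22^n$ differ by a polynomial factor.
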